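\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}

\title{Extremal privacy mechanisms by systematic sampling:\\ an elementary approach to efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the maximization of the Fisher information of a scalar parameter under $\alpha$-local differential privacy. Amorino and Gloter proved, by means of Choquet theory, that on a continuous sample space the maximum is attained by an extremal mechanism for every $\alpha$. We give a short and elementary proof of this theorem. An average over shifted grids reduces the problem to the maximization of an explicit continuous function of finitely many real variables. The argument works on any sample space, and the optimal mechanism it produces is a randomized response with at most $(3+e^{2\alpha})/2$ outputs. Their high-privacy bounds follow with better constants. We also give short proofs of their exact formula in the discrete case and of their factorization result.
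\end{abstract}
\noindent\textit{MSC2020 subject classifications: Primary 62F12, 68P27; secondary 62B15}

\tableofcontents

\section{Introduction}

Much of the data on which statistics now relies is personal, and those who hold it may not trust those who collect it. Differential privacy \cite{DMNS} gives a precise meaning to the protection of such data. In its local version (LDP), whose earliest instance is Warner's randomized response \cite{Warner}, every observation is randomized before it leaves its owner. A parameter $\alpha$ limits how strongly the released value may depend on the true one. Since randomization destroys information, one would like to know which admissible mechanism destroys the least.

The minimax side of this question was developed by Duchi, Jordan and Wainwright \cite{DJW}. For parametric models, Barnes, Chen and \"Ozg\"ur \cite{BCO} bounded the Fisher information of the released data, and Duchi and Ruan \cite{DR} identified the role of the $L^1$ norm of the score. Steinberger \cite{Ste} showed that, for a scalar parameter, the best asymptotic variance is the inverse of the supremum of the Fisher information over all $\alpha$-LDP mechanisms.

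On a finite sample space, Kairouz, Oh and Viswanath \cite{KOV} proved that problems of this kind are solved by extremal, or staircase, mechanisms, whose likelihood ratios lie in $\{e^{-\alpha},1,e^\alpha\}$. Two later works describe the solution more precisely, again for finitely many inputs: one groups the inputs into intervals and applies randomized response to the label of the interval. B.~Ghazi et al.\ \cite{Bins} obtained this for regression losses, by studying the vertices of a linear program. E.~Ghazi et al.\ \cite{SPR} obtained it for $f$-divergences, by perturbing extreme points and then decomposing weighted families of intervals into partitions. Channels of the same form appear for private least-squares prediction in the recent preprint \cite{Rep}, with which we have not made a detailed comparison.

Our starting point is the work of Amorino and Gloter \cite{AG} on open subsets of $\R^d$. Their main theorem \cite[Theorem 3]{AG} states that, for every $\alpha$, the supremum of the Fisher information is attained by an extremal mechanism. This mechanism is described by a Radon measure on the set $\cE$ of functions with values in $\{1,e^\alpha\}$. They first factorize an arbitrary mechanism through $\cE$, using Choquet's theorem, Bochner integrals and a measurable selection theorem. They then take a weak limit of measures and, as $\cE$ is not closed, return to $\cE$ through a maximal measure provided by Zorn's lemma. The form of the optimal measure remains unspecified, a point taken up in their later paper \cite{AGsym}.

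\subsection{Our contribution}

We prove this theorem without factorization and without compactness in infinite dimension. The idea is as follows. Maximizing the Fisher information amounts to predicting the score from the released value with least squared error. Given a mechanism and a predictor, we place the possible predictions on a segment in increasing order. Each receives a length equal to the infimum, over the inputs, of its probability. Reading the segment along a grid of suitable mesh gives a finite list of predictions, and with it a randomized response. On average over the shifts of the grid, these randomized responses do at least as well as the original mechanism (Lemma~\ref{lem:grid}). Long lists perform poorly, so a best list exists by compactness of a ball in $\R^k$ (Theorem~\ref{thm:main}). The optimal measure on $\cE$ is then a finite sum of Dirac masses (Theorem~\ref{thm:measure}).

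The inequality that rules out long lists also yields the high-privacy bounds of \cite[Theorem 2]{AG}, in a sharper form (Theorem~\ref{thm:bounds}). Two further propositions, neither of which is used for the theorems, recover the discrete formula \cite[Theorem 1]{AG} and the factorization \cite[Proposition 1]{AG}. We do not revisit the matrix-valued criteria, the dual program or the uniform model studied in \cite{AG}.

The contribution lies in the proof. The form of the optimal mechanism is the one found in \cite{Bins,SPR}, although we use no result of these papers. The minimal probabilities are those of \cite{KOV,AG}, the shifted grid is Madow's systematic sampling \cite{Madow}, and the nearest-point rule is that of least-squares quantization \cite{Lloyd}. Our grids play the part of the interval decomposition in \cite{SPR}. They apply directly to an arbitrary mechanism, so no analysis of extreme points and no discretization of the sample space is needed.

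Section~\ref{s:form} sets up the problem. Section~\ref{s:general} contains the results valid on any sample space, and Section~\ref{s:cont} those stated in terms of measures on $\cE$. An example is given in Section~\ref{s:example}. The remaining proofs are in Appendix~\ref{s:proofs}.

\section{Problem formulation}\label{s:form}

Let $(P_\theta)_{\theta\in\Theta}$, $\Theta\subset\R$, be a model on a measurable space $\cX$, differentiable in quadratic mean (DQM) at an interior point $\theta_0$, with score $s:\cX\to\R$. Let $X\sim P_{\theta_0}$ and $S=s(X)$. Then $\E[S]=0$ and $\E[S^2]<\infty$ \cite[Theorem 7.2]{vdV}. We fix $\alpha>0$ (for $\alpha=0$ no information is released) and write
\[
\kappa=e^\alpha-1,\qquad L=\E|S|,\qquad\text{so that}\quad \E[S^+]=\E[S^-]=L/2 .
\]

A mechanism is a Markov kernel $q=(q_x)_{x\in\cX}$ from $\cX$ to a measurable space $\cZ$. It is $\alpha$-LDP, written $q\in\cQ_\alpha$, if
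\begin{equation}\label{eq:ldp}
q_x(B)\le e^\alpha q_{x'}(B)\qquad\text{for all $x,x'\in\cX$ and all measurable $B\subset\cZ$.}
\end{equation}
The public variable $Z$ has conditional law $q_X$ given $X$. The model of $Z$ is again DQM at $\theta_0$, with score $T=\E[S\mid Z]$ \cite[Lemma 3.1]{Ste}. Its Fisher information and the optimal information are therefore
\[
\cI(q)=\E[T^2],\qquad \cJ_\alpha=\sup_{q\in\cQ_\alpha}\cI(q).
\]
We allow every output space in the supremum. As it will be attained with $\cZ$ finite, restricting to finite or Polish spaces as in \cite{AG} gives the same value.

Set $h(y,t)=2yt-t^2$. This function is concave in $t$, and $\E[h(S,t)]=-t^2$. If $g:\cZ\to\R$ is simple, that is, measurable with finitely many values, conditioning on $Z$ gives $\E[h(S,g(Z))]=\E[T^2]-\E[(T-g(Z))^2]$. Simple functions being dense in $L^2$, we get
\begin{equation}\label{eq:var}
\cI(q)=\sup_{g\text{ simple}}\E[h(S,g(Z))].
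\end{equation}

The \emph{randomized response} on a measurable partition $A_1,\dots,A_k$ of $\cX$, where empty cells are allowed, is the $\alpha$-LDP mechanism
\begin{equation}\label{eq:rr}
q_x(\{j\})=\frac{1+\kappa\indi{A_j}(x)}{k+\kappa},\qquad j=1,\dots,k.
\end{equation}
Its information is
\begin{equation}\label{eq:inforr}
\sum_{j=1}^k\frac{\E[S\indi{\{Z=j\}}]^2}{\PP(Z=j)}
=\frac{\kappa^2}{k+\kappa}\sum_{j=1}^k\frac{\E[S\indi{A_j}(X)]^2}{1+\kappa P_{\theta_0}(A_j)}.
\end{equation}

\section{Main results: General sample space}\label{s:general}

\subsection{A sampling lemma}

We begin with a lemma about finitely many real numbers. Throughout, $\|c\|$ is the Euclidean norm of a vector $c$.

\begin{lem}\label{lem:grid}
Let $t_1<\dots<t_n$ be real numbers, let $\nu_1,\dots,\nu_n\ge0$ have sum $m$, and let $0<w\le m$. There are vectors $c(u)\in\R^{k(u)}$, $k(u)\ge1$, piecewise constant in $u\in[0,w)$, with the following two properties. First,
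\begin{equation}\label{eq:grid1}
\int_0^w k(u)\,du=m,\qquad \int_0^w\|c(u)\|^2\,du=\sum_l\nu_lt_l^2 .
\end{equation}
Second, for every concave $f:\R\to\R$ and all weights $0\le\sigma_l\le\nu_l$ with $\sum_l\sigma_l=w$,
\begin{equation}\label{eq:grid2}
\sum_l\sigma_lf(t_l)\le\int_0^w\max_jf(c_j(u))\,du .
\end{equation}
\end{lem}

\begin{proof}
Cut $[0,m)$ into consecutive half-open intervals of lengths $\nu_1,\dots,\nu_n$, and let $\gamma$ be the nondecreasing function equal to $t_l$ on the $l$-th one. Let $c(u)$ list the values of $\gamma$ at those points $u,u+w,u+2w,\dots$ which lie in $[0,m)$. Each point of $[0,m)$ belongs to exactly one such grid, so the integrals in \eqref{eq:grid1} equal $\int_0^m dv$ and $\int_0^m\gamma(v)^2dv$, as required.

Adding a constant to $f$ changes both sides of \eqref{eq:grid2} by the same amount, so assume $f(t_l)\ge0$ for all $l$. Fix $\lambda\ge0$. Since $f$ is concave and $\gamma$ is monotone, $D=\{v\in[0,m):f(\gamma(v))>\lambda\}$ is an interval. Its length is $|D|=\sum_l\nu_l\indi{\{f(t_l)>\lambda\}}$. The grid starting at $u$ meets $D$ exactly when $u$ lies in the reduction of $D$ modulo $w$, which has measure $\min(|D|,w)$. Hence
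\[
\sum_l\sigma_l\indi{\{f(t_l)>\lambda\}}\le\min(|D|,w)=\int_0^w\indi{\{\max_jf(c_j(u))>\lambda\}}\,du .
\]
Integrating over $\lambda\in[0,\infty)$ gives \eqref{eq:grid2}.
\end{proof}

\subsection{Existence of optimal mechanisms}

Given $c\in\R^k$, let $A_j$ be the set of $x$ for which $j$ is the first index maximizing $h(s(x),c_j)$. In other words, $c_j$ is the entry of $c$ nearest to $s(x)$, so each $A_j$ is the preimage of an interval under $s$. Let $q^c$ be the randomized response on this partition. Choosing $g(j)=c_j$ in \eqref{eq:var} and using \eqref{eq:rr}, we find
\begin{equation}\label{eq:G}
\cI(q^c)\ \ge\ G(c):=\frac{\kappa\,\E\big[\max_jh(S,c_j)\big]-\|c\|^2}{k+\kappa}.
\end{equation}

\begin{thm}\label{thm:main}
The function $G$ attains its maximum on $\bigcup_{k\ge1}\R^k$. For every maximizer $c^*$,
\[
\cJ_\alpha=G(c^*)=\cI(q^{c^*}).
\]
\end{thm}

The proof is given in Section~\ref{ss:proofmain}.

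\subsection{Fisher information in the high-privacy regime}

If $L=0$, every mechanism has zero information, so we assume $L>0$ in this subsection. The next two statements are proved in Sections~\ref{ss:proofbounds} and~\ref{ss:proofdiscrete}.

\begin{thm}\label{thm:bounds}
For every $\alpha>0$,
\begin{equation}\label{eq:bounds}
\frac{(e^\alpha-1)^2}{(1+e^\alpha)^2}\,L^2\le\cJ_\alpha\le\frac{(e^\alpha-1)^2}{2(1+e^\alpha)}\,L^2 .
\end{equation}
In particular, $\cJ_\alpha\sim\alpha^2L^2/4$ as $\alpha\to0$. Moreover, every maximizer $c^*\in\R^k$ of $G$ satisfies $2\le k\le(3+e^{2\alpha})/2$.
\end{thm}

\begin{rem}\label{rem:binary}
In \cite[Theorem 2]{AG} the two denominators are $2e^\alpha(1+e^\alpha)$ and $4$, so \eqref{eq:bounds} implies both inequalities stated there. The last assertion shows that, whatever the model, a mechanism with two outputs is exactly optimal when $\alpha<\frac12\log3$.
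\end{rem}

\begin{prop}\label{prop:discrete}
Let $n_{\max}=\PP(S>0)$. If $|S|\ge\kappa L/2$ almost surely, then the randomized response on $\{s>0\},\{s\le0\}$ is optimal, and
\begin{equation}\label{eq:exact}
\cJ_\alpha=\frac{\kappa^2L^2}{4\,(1+\kappa n_{\max})\,(1+\kappa(1-n_{\max}))}.
\end{equation}
\end{prop}

\begin{rem}
If $\cX$ is finite and $s$ does not vanish, the assumption holds for all $\alpha\le\overline\alpha:=\log(1+2\min_x|s(x)|/L)$. This is \cite[Theorem 1]{AG}.
\end{rem}

\section{Main results: Continuous case}\label{s:cont}

We now take the setting of \cite[Section 4]{AG}: $\cX$ is an open subset of $\R^d$, and the model has Lebesgue densities $p_\theta$.

\subsection{Extremal mechanisms and optimal measures}

We first recall the definitions that enter the statement. Let $\cE\subset L^\infty(\cX)$ be the set of functions with values in $\{1,e^\alpha\}$ almost everywhere. It carries the weak-$\star$ topology, generated by the maps $r\mapsto\int fr\,dx$ with $f\in L^1(\cX)$, and the associated Borel $\sigma$-field. The value of $r\in\cE$ at $x$ is defined through averages on balls:
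\[
e_x(r)=\limsup_{n\to\infty}\frac1{|B(x,1/n)|}\int_{B(x,1/n)\cap\cX}r(y)\,dy\ \in[1,e^\alpha].
\]
Each average is continuous in $x$ and measurable in $r$, so $(x,r)\mapsto e_x(r)$ is jointly measurable. By Lebesgue's differentiation theorem, for each $r$ we have $e_x(r)=r(x)$ for almost every $x$.

Call a Radon sub-probability $\mu$ on $\cE$ \emph{admissible} if $\int_\cE e_x(r)\,\mu(dr)=1$ for almost every $x$. The corresponding extremal mechanism is $q^{(\mu)}_x(dr)=e_x(r)\mu(dr)$, where each exceptional $x$ is replaced by one fixed non-exceptional point. It is $\alpha$-LDP because $1\le e_x(r)\le e^\alpha$. Finally, set
\begin{equation}\label{eq:primal}
i(r)=\frac{\E[S\,r(X)]^2}{\E[r(X)]},\qquad I^*=\sup_{\mu\text{ admissible}}\int_\cE i(r)\,\mu(dr).
\end{equation}

The following statement is \cite[Theorem 3]{AG}, with the added conclusion that the support is finite. It is deduced from Theorem~\ref{thm:main} in Section~\ref{ss:proofmeasure}.

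\begin{thm}\label{thm:measure}
For every $\alpha>0$, there is an admissible measure $\overline\mu$ with finite support such that
\[
\cJ_\alpha=\cI(q^{(\overline\mu)})=\int_\cE i(r)\,\overline\mu(dr)=I^* .
\]
\end{thm}

\subsection{A factorization result}

The factorization \cite[Proposition 1]{AG} is not needed above, but it applies to other utilities and also has a short proof. We replace Choquet's theorem by the classical layer-cake identity $\sigma=\int_0^1\indi{\{\sigma>u\}}du$, valid for $\sigma\in[0,1]$. As this decomposition is explicit, no measurable selection is required. We use three textbook facts about a Polish space $\cZ$.
\begin{itemize}
\item[(a)] If $q$ is a Markov kernel to $\cZ$ and every $q_x$ is absolutely continuous with respect to one finite measure, the densities can be chosen jointly measurable \cite[Theorem V.4.44]{Cinlar}.
\item[(b)] A random variable in $\cZ$ has a regular conditional law given any other random element \cite[Theorem 6.3]{Kal}.
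\item[(c)] Given a finite Borel measure on $\cZ$, a Borel map from $\cZ$ to a separable metrizable space has continuous restrictions to compact sets whose complements have arbitrarily small measure \cite[Theorem 17.12]{Kec}. The image measure is thus tight, hence Radon.
\end{itemize}

\begin{prop}\label{prop:factor}
Let $q\in\cQ_\alpha$ take values in a Polish space $\cZ$. There are an admissible $\mu$, with $e^{-\alpha}\le\mu(\cE)\le1$, and a Markov kernel $q^{(2)}$ from $\cE$ to $\cZ$ such that $q_x=\int_\cE q^{(2)}_r\,q^{(\mu)}_x(dr)$ for almost every $x$.
\end{prop}

\begin{proof}
For a Borel set $B\subset\cZ$, let $\nu(B)=\inf\sum_lq_{x_l}(B_l)$, the infimum being over finite Borel partitions $(B_l)$ of $B$ and points $x_l\in\cX$. Joining and restricting partitions shows that $\nu$ is finitely additive. By \eqref{eq:ldp}, $\nu\le q_x\le e^\alpha\nu$ for all $x$. Thus $\nu$ is a measure, with mass in $[e^{-\alpha},1]$. By (a) and truncation,
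\[
q_x(dz)=(1+\kappa\sigma(x,z))\,\nu(dz)
\]
for a jointly measurable $\sigma$ with values in $[0,1]$.

Equip $\cZ\times[0,1]$ with $\rho=\nu\otimes du$, and define $R(z,u)=1+\kappa\indi{\{\sigma(\cdot,z)>u\}}\in\cE$. Since $\cE$ is bounded and $L^1(\cX)$ is separable, countably many maps $r\mapsto\int fr\,dx$ embed $\cE$ in $\R^{\mathbb N}$. Their compositions with $R$ are measurable by Fubini's theorem, so $R$ is Borel. Let $\mu$ be the image of $\rho$ under $R$, which is Radon by (c) applied to $\cZ\times[0,1]$. Using (b), let $q^{(2)}_r$ be the conditional law of $z$ given $R=r$, under $\rho$ normalized to a probability.

For each $(z,u)$, the equality $e_x(R(z,u))=1+\kappa\indi{\{\sigma(x,z)>u\}}$ holds for almost every $x$. By Fubini's theorem, for almost every $x$ it holds $\rho$-almost everywhere. For such $x$ and every Borel set $B$,
\[
\int_\cE q^{(2)}_r(B)\,e_x(r)\,\mu(dr)=\int_B\int_0^1e_x(R(z,u))\,du\,\nu(dz)=\int_B(1+\kappa\sigma(x,z))\,\nu(dz)=q_x(B).
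\]
This is the factorization, and the case $B=\cZ$ shows that $\mu$ is admissible.
\end{proof}

\section{Example of application to the Gaussian model}\label{s:example}

Let $P_\theta=\mathcal N(\theta,1)$, so that $S$ is standard normal with distribution function $\Phi$, and let $\alpha<\frac12\log3$. By Remark~\ref{rem:binary}, some randomized response on $\{s>\tau\},\{s\le\tau\}$ is optimal. Formula \eqref{eq:inforr} then gives
\[
\cJ_\alpha=\frac{\kappa^2}{2\pi}\,\max_{\tau\in\R}\ \frac{e^{-\tau^2}}{1+\kappa+\kappa^2\Phi(\tau)(1-\Phi(\tau))}.
\]
The square $[-|\tau|,|\tau|]^2$ lies in the centered disc of radius $\sqrt2|\tau|$. Comparing their Gaussian measures yields $(2\Phi(\tau)-1)^2\le1-e^{-\tau^2}$, that is, $4\Phi(\tau)(1-\Phi(\tau))\ge e^{-\tau^2}$. The denominator is therefore at least $e^{-\tau^2}(1+\kappa/2)^2$, with equality at $\tau=0$. We obtain
\[
\cJ_\alpha=\frac2\pi\Big(\frac{e^\alpha-1}{e^\alpha+1}\Big)^2,
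\]
the value found for small $\alpha$ by Kalinin and Steinberger \cite{KS}.

\appendix
\section{Proof of main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:proofmain}

\begin{proof}
\textbf{Step 1: $G$ has a maximum.} Let $c\in\R^k$. From $h(y,t)\le2yt$ and $\E[S^\pm]=L/2$,
\[
\E\big[\max_jh(S,c_j)\big]\le L\big(\max_jc_j-\min_jc_j\big)\le\sqrt2\,L\|c\|.
\]
Consequently,
\begin{equation}\label{eq:coercive}
G(c)\le\frac{\sqrt2\,\kappa L\|c\|-\|c\|^2}{k+\kappa}\le\frac{\kappa^2L^2}{2(k+\kappa)}.
\end{equation}
On $\R^k$, the function $G$ is continuous by dominated convergence, vanishes at $0$, and is negative outside a ball. So it has a maximum $G_k\ge0$. By \eqref{eq:coercive}, $G_k\to0$ as $k\to\infty$, and hence the sequence $(G_k)$ has a largest term $G^*\ge0$.

\medskip\noindent
\textbf{Step 2: no mechanism exceeds $G^*$.} Let $q\in\cQ_\alpha$, and let $g$ be a simple function with values $t_1<\dots<t_n$. Set $\nu_l=\inf_xq_x(g=t_l)$. By \eqref{eq:ldp}, we may write
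\[
q_x(g=t_l)=\nu_l+\kappa\sigma_l(x),\qquad 0\le\sigma_l(x)\le\nu_l .
\]
Let $m=\sum_l\nu_l$ and $w=(1-m)/\kappa$. Summing over $l$ shows that $\sum_l\sigma_l(x)=w$ for every $x$, and in particular $0\le w\le m$. Since $\E[h(S,t_l)]=-t_l^2$,
\[
\E[h(S,g(Z))]=\kappa\,\E\Big[\sum_l\sigma_l(X)\,h(S,t_l)\Big]-\sum_l\nu_lt_l^2 .
\]
If $w=0$, this is at most $0\le G^*$. Otherwise take the vectors $c(u)$ of Lemma~\ref{lem:grid}, which do not depend on $x$. For each $x$, apply \eqref{eq:grid2} with $f=h(s(x),\cdot)$ and the weights $\sigma_l(x)$. Together with \eqref{eq:grid1}, this gives
\begin{align*}
\E[h(S,g(Z))]&\le\int_0^w\Big(\kappa\,\E\big[\max_jh(S,c_j(u))\big]-\|c(u)\|^2\Big)du\\
&=\int_0^w(k(u)+\kappa)\,G(c(u))\,du\ \le\ (m+\kappa w)\,G^*=G^* .
\end{align*}
By \eqref{eq:var}, $\cI(q)\le G^*$. For any maximizer $c^*$, we conclude from \eqref{eq:G} that $\cJ_\alpha\le G(c^*)\le\cI(q^{c^*})\le\cJ_\alpha$.
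\end{proof}

\subsection{Proof of Theorem \ref{thm:measure}}\label{ss:proofmeasure}

\begin{proof}
Let $\mu$ be admissible. Under $q^{(\mu)}$, the pair $(X,Z)$ has law $e_x(r)p_{\theta_0}(x)\,dx\,\mu(dr)$. Thus $Z$ has $\mu$-density $r\mapsto\E[r(X)]$, and $T$ takes the value $\E[S\,r(X)]/\E[r(X)]$ at $Z=r$. It follows that
\[
\int_\cE i(r)\,\mu(dr)=\cI(q^{(\mu)})\le\cJ_\alpha .
\]
Now let $A_1,\dots,A_k$ be the partition associated with $c^*$ in Theorem~\ref{thm:main}, and put
\[
r_j=1+\kappa\indi{A_j},\qquad\overline\mu=\frac1{k+\kappa}\sum_{j=1}^k\delta_{r_j}.
\]
This is a Radon sub-probability, and it is admissible because $\sum_jr_j=k+\kappa$. The integral $\int i\,d\overline\mu$ is the right-hand side of \eqref{eq:inforr}, so it equals $\cI(q^{c^*})=\cJ_\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}\label{ss:proofbounds}

\begin{proof}
By \eqref{eq:inforr}, the randomized response on $\{s>0\},\{s\le0\}$ has information
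\begin{equation}\label{eq:sign}
\frac{\kappa^2L^2}{4\,(1+\kappa n_{\max})\,(1+\kappa(1-n_{\max}))}\ge\frac{\kappa^2L^2}{(2+\kappa)^2},
\end{equation}
where $n_{\max}=\PP(S>0)$ and we used $4ab\le(a+b)^2$. As $2+\kappa=1+e^\alpha$, this is the lower bound.

Let $c^*\in\R^k$ maximize $G$. Since $\cJ_\alpha>0$ and a single output carries no information, $k\ge2$. Theorem~\ref{thm:main} and \eqref{eq:coercive} give $\cJ_\alpha\le\kappa^2L^2/(2(k+\kappa))$, which implies the upper bound. Comparing the same inequality with \eqref{eq:sign} gives $2(k+\kappa)\le(2+\kappa)^2$, that is, $k\le(3+e^{2\alpha})/2$.
\end{proof}

\subsection{Discrete case: proof of Proposition \ref{prop:discrete}}\label{ss:proofdiscrete}

\begin{proof}
Set
\[
a=\frac{\kappa L}{2(1+\kappa(1-n_{\max}))},\qquad b=\frac{\kappa L}{2(1+\kappa n_{\max})}.
\]
By \eqref{eq:sign}, the randomized response in the statement has information $ab$. It remains to show that $\cI(q)\le ab$ for every $q\in\cQ_\alpha$.

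Since $0<b\le|S|$ almost surely, $\kappa\,\E[(S-b)^+]=\kappa(L/2-bn_{\max})=b$. Write $\{T>b\}=\{Z\in B\}$ and let $\nu=\inf_xq_x(B)$. By \eqref{eq:ldp}, $0\le q_x(B)-\nu\le\kappa\nu$, and therefore
\[
\E[(T-b)^+]=\E[(S-b)\,q_X(B)]\le-\nu b+\kappa\nu\,\E[(S-b)^+]=0 .
\]
So $T\le b$ almost surely. As $\PP(S<0)=1-n_{\max}$, the same argument applied to $-S$ gives $T\ge-a$. We finish as in the Bhatia--Davis inequality \cite{BD}: since $\E[T]=0$,
\[
0\le\E[(b-T)(T+a)]=ab-\cI(q).\qedhere
\]
\end{proof}

\end{document}
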